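# Extreme bandits with an uncertain horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme bandits, a learner samples heavy-tailed sources and earns the largest value it sees. The ExtremeHunter algorithm of Carpentier and Valko has polynomially small relative regret on second order Pareto sources, but it must be told the horizon. We determine how much of this knowledge can be given up. If the horizon is only known to lie in $[n,\lambda n]$, there is a sharp threshold $\lambda^*$ with $e^{1/3}\le\lambda^*<8$. Below it, the minimax relative regret is polynomially small. Above it, the regret is of order $1/\log n$, even for two exact Pareto sources that are known to the learner. We identify the leading constant above the threshold and for anytime policies, and give an algorithm, RecordSwitch, that approaches it.

## 1 Introduction

A search for extreme events, such as bursts of network traffic, seldom has an end date fixed in advance. In classical bandits this matters little, since an unknown horizon costs only a constant factor in worst-case regret [8]. In extreme bandits, the horizon enters the definition of the best arm. A source with tail $Cz^{-\alpha}$ is worth about $(Cn)^{1/\alpha}\Gamma(1-1/\alpha)$ over $n$ steps, and ExtremeHunter [6] estimates this quantity for a given $n$. We ask whether a polynomial guarantee can hold uniformly over the model of [6] when $n$ is not given.

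Two effects compete. The values of two arms may cross, so that pulls which are right for a short horizon are wrong for a long one. On the other hand, a learner can beat both arms near the crossing by favoring the heavier tail when its current record is high. Both effects have order $1/\log n$. We prove that the second compensates for the first exactly up to a critical amount of uncertainty about the horizon.

## 2 Learning model for an uncertain horizon

An instance $\nu$ consists of $K\ge2$ distributions on $[0,\infty)$. At time $t$, a possibly randomized policy $\pi$ picks an arm $k_t$ and observes a fresh sample $X_t$ from it. Let $G_m=\max_{t\le m}X_t$. Let $V_k(m)$ be the expected maximum of $m$ samples of arm $k$, and let $V^*(m)=\max_kV_k(m)$.

**Definition 1.** The relative extreme regret and its minimax value over a window are

$$r_m(\pi,\nu)=1-\frac{\mathbb E[G_m]}{V^*(m)},\qquad R(n,\lambda)=\inf_\pi\ \sup_{\nu\in\mathcal P^K}\ \max_{n\le m\le\lambda n}r_m(\pi,\nu),$$

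where $\mathcal P$ is the class defined below.

Thus $r_m$ is the regret of [6] divided by the oracle's reward. The policy may depend on $n$ and $\lambda$, but not on $m$. An *anytime* policy depends on none of the three.

## 3 Heavy-tailed distributions

Fix $b>0$, $0<\gamma_-<\gamma_+<1$, $0<C_-<C_+$ and $C'\ge C_+^{1+b}$. Put $\rho=\log(C_+/C_-)$ and $b'=\min(b,1)$.

**Definition 2.** The class $\mathcal P$ consists of the distribution functions $P$ that satisfy the second order Pareto condition

$$|1-P(z)-Cz^{-\alpha}|\le C'z^{-\alpha(1+b)}\qquad(z>0)$$

for some $\gamma=1/\alpha\in[\gamma_-,\gamma_+]$ and $C\in[C_-,C_+]$.

The condition on $C'$ puts the exact Pareto laws in $\mathcal P$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal P^K$. They may depend on $K$, on the class, and on the fixed parameters $\lambda,\lambda',\eta$ used below.

Let $Q_k(p)=\inf\{z:1-P_k(z)\le p\}$ and $f_k(u)=Q_k(1-e^{-u})$. Define

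$$\ell_k(x)=\gamma_k(x+\log C_k)+\log\Gamma(1-\gamma_k),\qquad g_\gamma(u)=\frac{u^{-\gamma}}{\Gamma(1-\gamma)}.$$

We call $\ell_k$ the *line* of arm $k$. We use the norm $\|h\|=\int_0^\infty(1+u)|h(u)|e^{-u}du$.

A *fit* of an arm is a pair $(\hat\gamma,\hat C)\in[\gamma_-,\gamma_+]\times[C_-,C_+]$. It is *$\varepsilon$-accurate at $m$* if $|\hat\gamma-\gamma|\log m+|\log(\hat C/C)|\le\varepsilon$. The following standard facts are uniform versions of those used in [1, 6].

**Lemma 1** (proved in the appendix). *Let $x=\log m$.*

1. *For all $u>0$, $f_k(u)=(C_k/u)^{\gamma_k}(1+O(u^{b'}+u))$. Hence*
$$\|f_k(\cdot/m)-e^{\ell_k(x)}g_{\gamma_k}\|=O(m^{-b'})e^{\ell_k(x)},\qquad V_k(m)=e^{\ell_k(x)}(1+O(m^{-b'})).$$
2. *From $N\le m$ samples one can compute a fit that is $O(N^{-b/(2b+1)}\log^2m)$-accurate at $m$, with probability $1-O(e^{-c\log^2N})$ for some $c>0$.*

**The crossing problem.** Two nearly parallel lines lead to the following limit problem. Under $\mathbb E_\gamma$, let $T,\xi,Z$ be independent, with $T$ uniform on $(0,1)$, $\xi\sim\mathrm{Gamma}(1-\gamma)$ and $Z$ standard exponential. With $\psi$ the digamma function, set

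$$\zeta=\xi+Z/T,\qquad Y=\psi(1-\gamma)-\log\xi,\qquad\text{so that }\mathbb E_\gamma Y=0.$$

A *rule* is a measurable function $a:(0,\infty)^2\to[0,1]$. Its loss at $y\in\mathbb R$ is

$$L_\gamma(a,y)=\gamma\Big(y_+-\mathbb E_\gamma\big[a(e^yT,e^{-y}\zeta)(y+Y)\big]\Big).$$

Here time is measured in units of the crossing horizon, and $e^y$ is the actual horizon. The number $a(t,v)$ is the probability of pulling the heavier tail at time $t$ when the record has rescaled tail probability $v$.

An interval $I$ is *$\lambda$-admissible* if it is closed, contains $0$ and has length $\log\lambda$. For $\lambda=\infty$, only $I=\mathbb R$ is admissible. Define

$$\mathrm{val}(\gamma,I)=\inf_a\sup_{y\in I}L_\gamma(a,y),\qquad \kappa(\lambda)=\sup_{\gamma\in[\gamma_-,\gamma_+]}\ \sup_{I\ \lambda\text{-admissible}}\mathrm{val}(\gamma,I).$$

## 4 Related work

The max $K$-armed bandit goes back to [7]. For a fixed second order Pareto instance, Carpentier and Valko [6] obtain relative regret $O(n^{-b/((b+1)\alpha^*)})$, where $\alpha^*$ is the smallest tail index. When the heaviest tail is unique, Achab et al. [1] improve this to $O((\log n)^{2(2b+1)/b}/n+n^{-b})$. Both results use the horizon, and the lower bound in [1] concerns two specific algorithms.

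Max-Median [5] and QoMax-SDA [4] need no horizon, and their guarantees are asymptotic on a fixed instance. Our lower bounds are worst-case bounds and do not conflict with these guarantees. They show that no anytime method has a uniform polynomial rate.

The closest work is that of Nishihara, Lopez-Paz and Bottou [12]. They observe that the best arm depends on the horizon and that the single-armed oracle can be beaten. These are the two effects we weigh against each other. Their lower bound uses a different regret and rests on hiding atoms in bounded distributions, while ours hides only the horizon.

Conflicts between two horizons also give lower bounds in rising bandits [2]. We take the window model from online resource allocation [3]. Successive elimination [9] and randomly shifted schedules [11], which we use for learning, are standard devices.

## 5 Record Switch

We first state the result on the crossing problem that defines the threshold. We then give the algorithm and the main theorem.

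**Theorem 1** (proved in the appendix). *The function $\kappa$ is continuous and nondecreasing on $[1,\infty)$, and it tends to $\kappa(\infty)\le\gamma_+/e$. It has exactly one zero $\lambda^*$, and $e^{1/3}\le\lambda^*<8$.*

The algorithm draws on a finite library of nearly optimal rules.

**Lemma 2** (proved in the appendix). *Let $\lambda\in(1,\infty]$ and $\eta>0$. There is a finite set of rules with the following properties.*

- *For every $\gamma$ and every $\lambda$-admissible $I$, one of them satisfies $\sup_IL_\gamma(a,\cdot)\le\kappa(\lambda)+\eta$.*
- *Each is Lipschitz in $(\log t,\log v)$, and its loss is continuous in $\gamma$, uniformly over $|y|\le\log\lambda$.*
- *If $\lambda=\infty$, there is an $M$ such that each equals $0$ for $t\le1/M$ and $1$ for $t\ge M$.*

> **Algorithm 1: RecordSwitch**
>
> **Input:** a set of arms with fits, and a closed interval $J$ of length $\log\lambda$ (with $J=\mathbb R$ if $\lambda=\infty$).
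>
> **Initialize:** Form the upper envelope of the fitted lines on $J$. Label one arm for each linear piece, from left to right, by $0,\dots,q$. Let $x_1<\dots<x_q$ be the kinks, and let $d_i=\hat\gamma_i-\hat\gamma_{i-1}>0$. Let $a_i$ be the library rule for $(\hat\gamma_i,J-x_i)$. Set $\hat W=1$.
>
> **Run:** for $t=1,2,\dots$
> 1. Set $A_i=a_i(te^{-x_i},\hat We^{x_i})$ and $s=\sum_id_iA_i$.
> 2. Set $B_i=\min\{1,(s-d_1-\dots-d_{i-1})_+/d_i\}$.
> 3. Pull a random arm $k_t$ with $\mathbb P(k_t\ge i)=B_i$.
> 4. Set $\hat W\leftarrow\min\{\hat W,\hat C_{k_t}X_t^{-1/\hat\gamma_{k_t}}\}$.

Steps 4 and 5 of the analysis specify how the fits are learned.

**Theorem 2.** *For every $K\ge2$:*

*(a) If $1\le\lambda<\lambda^*$, then $R(n,\lambda)=O\big(n^{-b/(2b+1)}\log^4n\big)$.*

*(b) If $\lambda^*\le\lambda<\infty$, then*
$$\lim_{n\to\infty}(\log n)\,R(n,\lambda)=\rho\,\kappa(\lambda),$$
*and this limit is positive for $\lambda>\lambda^*$.*

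*(c) Over anytime policies,*
$$\inf_\pi\ \limsup_{m\to\infty}\ (\log m)\sup_{\nu\in\mathcal P^K}r_m(\pi,\nu)=\rho\,\kappa(\infty)>0.$$

*The lower bounds in (b) and (c) hold on instances made of two exact Pareto laws, even if the policy is told the instance.*

**Remark 1.** The threshold depends only on the range of tail indices, and not on $K$, $b$ or the scale constants. Part (a) needs no gap between arms, and its exponent is that of optimal tail index estimation [10].

**Remark 2.** We characterize $\kappa$ and $\lambda^*$ variationally and have no closed form for them. We do not prove a matching lower bound in (a). At $\lambda=\lambda^*$, the theorem gives only $o(1/\log n)$.

## 6 Analysis

In *Step 1* we single out the pull that determines the reward to first order. *Step 2* turns any policy into a rule, which gives the lower bounds. *Step 3* shows that RecordSwitch pays one crossing loss per kink. *Steps 4 and 5* add the learning of the arms.

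### Step 1: The decisive pull

We may generate the observations as $X_t=f_{k_t}(U_t)$, with $U_t$ i.i.d. standard exponential. Fix $m$ and let $x=\log m$. Define

$$\tau=\arg\min_{t\le m}U_t,\qquad W=U_\tau,\qquad W'=\min_{t<\tau}U_t.$$

Then $G_m\ge X_\tau$. Each $f_k$ is nonincreasing, so $V_k(m)=\mathbb Ef_k(W)$. By lack of memory, we can write

$$\tau=\lceil mT\rceil,\qquad mW=\xi,\qquad mW'=\xi+\frac{mZ}{\tau-1},\tag{1}$$

where $T$ is uniform, $\xi$ and $Z$ are standard exponential, and the three are independent. Weighting by $g_\gamma(\xi)$ makes $\xi$ a $\mathrm{Gamma}(1-\gamma)$ variable and preserves all conditional laws given $\xi$. We therefore write $\mathbb E_\gamma$ for this weighted expectation too.

A Taylor expansion of $\log\Gamma$ gives, with a deterministic remainder,

$$\log g_{\gamma'}(\xi)=\log g_\gamma(\xi)+(\gamma'-\gamma)Y+O((\gamma'-\gamma)^2).\tag{2}$$

By dominated convergence, $\gamma\mapsto g_\gamma$ is continuously differentiable in $\|\cdot\|$, with derivative $g_\gamma Y$. So if two lines $\ell,\tilde\ell$ have slopes $\gamma,\tilde\gamma$ and $|\ell(x)-\tilde\ell(x)|+|\gamma-\tilde\gamma|\le\varepsilon=O(1)$, then

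$$\|e^{\ell(x)}g_\gamma-e^{\tilde\ell(x)}g_{\tilde\gamma}\|=O(\varepsilon)e^{\ell(x)}.\tag{3}$$

### Step 2: Lower bounds

Fix $\lambda\in(1,\infty)$, $\gamma\in[\gamma_-,\gamma_+)$ and a $\lambda$-admissible $I$. Define $x_0$ by $x_0+I=[\log n,\log\lambda n]$.

Let arms 1 and 2 be exact Pareto, with parameters $(\gamma,C_+)$ and $(\gamma+d,C_-)$. Let all other arms be copies of arm 1. We have

$$\ell_2(x_0)-\ell_1(x_0)=d\,x_0-\gamma\rho+O(d).$$

For large $n$ we can therefore choose $d=(\gamma\rho+o(1))/\log n$ so that the lines cross at $x_0$.

Take $m$ in the window and put $y=x-x_0\in I$. Then $\ell_2(x)-\ell_1(x)=d\cdot y$. By Lemma 1 and Step 1, uniformly in $m$,

$$V^*(m)=e^{\ell_1(x)}(1+d\,y_++o(d)),\qquad \frac{(f_2-f_1)(\xi/m)}{d\,e^{\ell_1(x)}}-g_\gamma(\xi)(y+Y)\to0\ \text{ in }L^1.\tag{4}$$

Now fix any policy. The error terms below do not depend on it. Since $G_m\le\max(f_1,f_2)(W)$,

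$$G_m-X_\tau\le|f_2-f_1|(W)\,\mathbf 1\{G_m>X_\tau\}.$$

The event on the right requires $\max_kf_k(W_{(2)})>\min_kf_k(W)$, where $W_{(2)}$ is the second smallest $U_t$. Its probability tends to zero. Indeed, both functions $e^{-\ell_1(x)}f_k(\cdot/m)$ converge locally uniformly to the strictly decreasing $g_\gamma$, and $(mW,mW_{(2)})$ converges in law to a pair of distinct positive points.

The ratio in (4) is uniformly integrable, so $\mathbb E[G_m-X_\tau]=o(d)e^{\ell_1(x)}$. Writing $X_\tau=f_1(W)+\mathbf 1\{k_\tau=2\}(f_2-f_1)(W)$, we obtain

$$r_m=d\Big(y_+-\mathbb E_\gamma[\mathbf 1\{k_\tau=2\}(y+Y)]+o(1)\Big).\tag{5}$$

Define the rule

$$a(t,v)=\mathbb P\Big(k_s=2\ \Big|\ \min_{j<s}U_j=ve^{-x_0}\Big),\qquad s=\lceil te^{x_0}\rceil,$$

with no conditioning if $s=1$. *This rule is the same for all $m$*, because the policy is not told $m$.

The variables $U_s,U_{s+1},\dots$ are independent of $(k_s,U_1,\dots,U_{s-1})$. Hence

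$$\mathbb P(k_\tau=2\mid T,\xi,W')=a(e^yT,e^{-y}mW').$$

Given $(T,\xi)$, the variables $mW'-\xi$ and $\zeta-\xi$ are exponential with rates $(\tau-1)/m$ and $T$. Their total variation distance is at most $\min\{1,1/(mT)\}$. Thus (5) becomes

$$r_m=\frac d\gamma\big(L_\gamma(a,y)+o(1)\big).$$

The functions $L_\gamma(a,\cdot)$ are equicontinuous on $I$ (Appendix B), and the points $\log m-x_0$ become dense in $I$. Therefore

$$\max_{n\le m\le\lambda n}r_m\ge\frac{\rho\,\mathrm{val}(\gamma,I)-o(1)}{\log n}.$$

Since val is continuous in $\gamma$, optimizing over $(\gamma,I)$ proves the lower bound in (b). An anytime policy obeys this bound for every $\lambda$. Letting $\lambda\to\infty$ proves the lower bound in (c).

### Step 3: The reward of RecordSwitch

**Lemma 3.** *Run RecordSwitch with fixed fits that are $\varepsilon$-accurate at $m$, where $x=\log m\in J$ and $\varepsilon\le1/x$. Call a kink near if $|x_i-x|\le3\log x$, and let $D$ be the sum of the $d_i$ over near kinks. Let $\gamma$ be the fitted slope of arm $k_0=\#\{i:x_i\le x\}$. Then $D\le(\rho+o(1))\gamma/x$, and*

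$$1-\frac{\mathbb EX_\tau}{\max_kV_k(m)}\le\frac D\gamma\big(\kappa(\lambda)+\eta+o(1)\big)+O(\varepsilon+m^{-b'})+O(x^{-2})\mathbf 1\{\lambda=\infty\}.$$

*The maximum is over the arms given as input.*

For finite $\lambda$ and large $m$, every kink is near.

*Proof.* In this proof $\ell_k,\gamma_k,C_k$ denote fitted quantities. Put $y_i=x-x_i$. For every envelope arm $k$ and every real $w$,

$$(\ell_k-\ell_{k_0})(x+w)=\sum_id_i\big(\mathbf 1\{k\ge i\}-\mathbf 1\{y_i\ge0\}\big)(y_i+w).\tag{6}$$

*The size of $D$.* Suppose $D>0$, and let $k<l$ be the outermost arms adjacent to near kinks. By (6), $\ell_l(x)-\ell_k(x)=O(D\log x)$. By the definition of the lines, the same difference equals $Dx+\gamma\log(C_l/C_k)+O(D)$. So $D(x-O(\log x))\le\gamma\rho$.

*Linearization.* Let $\Omega=\{\tau>m/x^2\}$ if $\lambda=\infty$, and let $\Omega$ be the sure event otherwise. Evaluate $A_i$ and $B_i$ at time $\tau$. On $\Omega$, for large $m$, Lemma 2 gives $A_i=\mathbf 1\{y_i\ge0\}$ at every kink that is not near. The same then holds for $B_i$, so $|\gamma_{k_\tau}-\gamma|\le D$.

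By Lemma 1 and (3), replacing each $f_k(W)$ with $e^{\ell_k(x)}g_{\gamma_k}(\xi)$ costs $O(\varepsilon+m^{-b'})e^{\ell_{k_0}(x)}$ in expectation. Likewise, $\max_kV_k(m)=e^{\ell_{k_0}(x)}(1+O(\varepsilon+m^{-b'}))$.

When $|\gamma_k-\gamma|\le D$, equation (2) and $e^w\ge1+w$ give

$$e^{\ell_k(x)}g_{\gamma_k}(\xi)\ge e^{\ell_{k_0}(x)}g_\gamma(\xi)\big(1+(\ell_k-\ell_{k_0})(x+Y)-O(D^2)\big).$$

Insert (6) and average over the randomization at time $\tau$. This replaces $\mathbf 1\{k_\tau\ge i\}$ by $B_i$.

We have $\sum d_iB_i=\sum d_iA_i$. Moreover $\sum d_iB_iy_i\ge\sum d_iA_iy_i$, because $B$ puts this mass on the largest $y_i$. So we may replace $B_i$ by $A_i$. Bounding the reward below by zero off $\Omega$, we get

$$\frac{\mathbb EX_\tau}{e^{\ell_{k_0}(x)}}\ge\mathbb E_\gamma\Big[\mathbf 1_\Omega\Big(1+\sum_{\text{near}}d_i(A_i-\mathbf 1\{y_i\ge0\})(y_i+Y)\Big)\Big]-O(D^2+\varepsilon+m^{-b'}).\tag{7}$$

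The event $\Omega$ is independent of $Y$, so dropping its indicator costs $O(x^{-2})$ when $\lambda=\infty$.

*Passing to the limit.* Consider the event

$$\{T\ge m^{-1/8},\ \ m^{-1}\le\xi\le m^{1/4},\ \ Z\le m^{1/4}\}.$$

Its weighted probability is $1-O(m^{-c})$ for some $c>0$. On this event, (1) shows that $W'\in[m^{-2},m^{-1/2}]$, and that $\tau/(mT)$ and $mW'/\zeta$ are both $1+O(m^{-1/2})$.

The map $u\mapsto C_kf_k(u)^{-1/\gamma_k}$ is nondecreasing. By Lemma 1 and the accuracy of the fit, it equals $u\,e^{O(\varepsilon+m^{-b'/2})}$ on $[m^{-2},m^{-1/2}]$. So the value of $\hat W$ used at time $\tau$ is $W'e^{O(\varepsilon+m^{-b'/2})}$.

The library rules are Lipschitz in logarithmic coordinates. Replacing $A_i$ by $a_i(e^{y_i}T,e^{-y_i}\zeta)$ therefore changes the $i$-th term of (7) by $d_i\,O((\varepsilon+m^{-c'})\log x)=o(d_i)$, for some $c'>0$. After this replacement, the term equals $-d_iL_\gamma(a_i,y_i)/\gamma$.

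Finally, $y_i\in J-x_i$ and $|\gamma-\gamma_i|\le D=o(1)$. Lemma 2 gives $L_\gamma(a_i,y_i)\le\kappa(\lambda)+\eta+o(1)$. ∎

### Step 4: Upper bound for a window

Fix $\lambda'>\lambda$. Let $J_0=[\log n,\log\lambda n]$, and let $J$ be the concentric interval of length $\log\lambda'$. Set

$$N_j=2^j\lceil\sqrt n\rceil,\qquad \varepsilon_j=N_j^{-b/(2b+1)}\log^3n,\qquad n_j=K(N_0+\dots+N_j).$$

Let $j_{\max}$ be the last $j$ with $N_j\le n/\log n$. Initially all arms are active. Round $j=0,1,\dots$ runs as follows.

1. Pull the active arms in turn for $KN_j$ steps. Fit each from $N_j$ samples of this round.
2. Let $D_j$ be the total increase in slope of the fitted envelope on $J$. If $D_j\ge\varepsilon_j\log n$ or $j=j_{\max}$, *commit*: start RecordSwitch afresh on the active arms, with interval $J$.
3. Otherwise, discard the arms whose fitted line lies more than $2\varepsilon_j$ below the envelope on all of $J_0$.

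Fix $m$ in the window, and let $*$ maximize the true $\ell_k(x)$. Call a round *good* if its fits have the accuracy of Lemma 1, which is $o(\varepsilon_j)$. As long as the rounds are good, arm $*$ stays active.

*The survivors are close to each other.* A line that survives round $j$ comes within $2\varepsilon_j$ of the envelope somewhere in $J_0$, and it stays below the envelope on the larger interval $J$. Its slope is therefore within $O(\varepsilon_j)$ of the envelope's range of slopes on $J$. This range has length $D_j<\varepsilon_j\log n$.

Put $\delta_0=1$ and $\delta_j=\varepsilon_{j-1}\log n$. After good rounds, each arm active in round $j\ge1$ thus satisfies

$$|\gamma_k-\gamma_*|+|\ell_k(x)-\ell_*(x)|\le c_1\delta_j$$

for a constant $c_1$. Let $\Psi_j=\max_k|f_k-f_*|$, where the maximum is over the deterministic set of arms satisfying this inequality, or over all arms if $j=0$. By Lemma 1 and (3),

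$$\|\Psi_j(\cdot/m')\|=O(\delta_j)V^*(m)\qquad\text{for }m/2\le m'\le m.\tag{8}$$

*Decomposing the regret.* Let $\Delta=f_*(W)-X_\tau$, so that $r_m\le\mathbb E\Delta/V^*(m)+O(m^{-b'})$.

Let $\mathcal E_j$ be the event that rounds $0,\dots,j$ are good and the policy commits in round $j$. The complement of $\bigcup_j\mathcal E_j$ has probability $O(e^{-c\log^2n})$. Its contribution is negligible by Hölder's inequality, since $\Delta\le f_*(W)$ and $f_*(W)/V^*(m)$ is bounded in $L^p$ for $1<p<1/\gamma_+$.

Let $W^{(j)}$ and $\Delta^{(j)}$ be the analogues of $W$ and $\Delta$ for the times $n_j<t\le m$. On $\mathcal E_j$,

$$\Delta=\Delta^{(j)}+\Delta\mathbf 1\{\tau\le n_j\}-\Delta^{(j)}\mathbf 1\{\tau\le n_j\}.$$

For the second term, if $\tau$ falls in round $i\le j$, then $|\Delta|\le\Psi_i(W)$. The time slots of round $i$ contain $\tau$ with probability $KN_i/m$, independently of $W$.

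For the third term, $|\Delta^{(j)}|\le\Psi_j(W^{(j)})$ and $\mathbb P(\tau\le n_j\mid W^{(j)})\le n_jW^{(j)}$.

By (8), the total contribution of these two terms to $r_m$ is

$$O\Big(\sum_{j\le j_{\max}}\frac{N_j}{n}\,\delta_j\Big)=O\big(n^{-b/(2b+1)}\log^4n\big).$$

For the first term, condition on the first $n_j$ pulls. Apply Lemma 3 with parameter $\lambda'$ and horizon $m-n_j$, whose logarithm lies in $J$ for large $n$.

- If $\lambda<\lambda^*$, choose $\lambda'<\lambda^*$ and $\eta=-\kappa(\lambda')/2>0$. When $D_j\ge\varepsilon_j\log n$, the negative leading term dominates and the bound is at most $0$. When $j=j_{\max}$, the bound is at most $O(\varepsilon_{j_{\max}})=O(n^{-b/(2b+1)}\log^4n)$. This proves (a).
- If $\lambda\ge\lambda^*$, the bound is at most $(\rho(\kappa(\lambda')+\eta)+o(1))/\log n$. Letting $\lambda'\downarrow\lambda$ and $\eta\downarrow0$ completes (b).

### Step 5: Upper bound for anytime policies

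Draw $\Theta$ uniformly from $[0,1]$, and set $t_j=\lceil\exp\exp\exp(j+\Theta)\rceil$ for $j\ge0$. Play arbitrarily up to time $t_0$. After each time $t_j$, forget the past, pull every arm $t_j$ times, fit the arms, and run RecordSwitch with $J=\mathbb R$ until the next restart.

For large $m$, let $S$ be the last restart time not exceeding $m$. Then $\log S\ge(\log m)^{1/e}$. By Lemma 1, the error of the fits and their failure probability are both $o(1/\log m)$.

Let $m'=m-(K+1)S$. If $m'\ge m/2$, apply Lemma 3 at horizon $m'$ and use $V^*(m')\ge(m'/m)V^*(m)$, which holds by exchangeability. Otherwise, bound the conditional regret by $1\le2(K+1)S/m$. This gives

$$r_m\le\frac{\rho(\kappa(\infty)+\eta)+o(1)}{\log m}+\frac{2(K+1)\,\mathbb ES}m.$$

The points $j+\Theta$ have unit intensity on $[0,\infty)$, so

$$\mathbb ES\le1+\int_{e^e}^m\frac{ds}{\log s\,\log\log s}=o(m/\log m).$$

Since $\eta$ is arbitrary, (c) follows. ∎

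## Appendix A. Proof of Lemma 1

At $z=(C/p')^\gamma$, Definition 2 reads $1-P(z)=p'(1+O(p'^b))$. Taking $p'=p(1\pm cp^b)$ with $c$ large gives $Q(p)=(C/p)^\gamma(1+O(p^b))$ for $p$ below a constant $p_0$. For $p\ge p_0$, we have $0\le Q(p)\le Q(p_0)=O(1)$.

Substituting $p=1-e^{-u}$ gives the expansion of $f_k$. The rest of part 1 follows by integration, since $(C_km/u)^{\gamma_k}=e^{\ell_k(x)}g_{\gamma_k}(u)$.

For part 2, we may assume that $N$ is large. Let $j=\lceil N^{2b/(2b+1)}\rceil$ and $\delta=N^{-b/(2b+1)}\log N$. The $i$-th largest sample $X_{(i)}$ can be written as $Q$ evaluated at the $i$-th smallest of $N$ uniform variables. By Chernoff's bound, for $i\in\{j,2j\}$ that variable is $(i/N)(1+O(\delta))$ with probability $1-O(e^{-c\log^2N})$. On this event,

$$\log X_{(i)}=\gamma\log(CN/i)+O(\delta).$$

Take $\hat\gamma=\log_2(X_{(j)}/X_{(2j)})$ and then $\hat C=(j/N)X_{(j)}^{1/\hat\gamma}$, each clipped to its range and set arbitrarily if undefined. The errors in $\hat\gamma$ and $\log\hat C$ are $O(\delta)$ and $O(\delta\log N)$. ∎

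## Appendix B. Proof of Theorem 1

**A kernel formula.** Put $\sigma=1-\gamma$ and $u_0=e^{\psi(\sigma)}$, and define

$$h(u)=g_\gamma(u)\log(u_0/u),\qquad H(r,v)=\int_0^vh(u)e^{-ru}du.$$

For $r>0$, the function $H(r,\cdot)$ increases from $0$ on $(0,u_0)$ and then decreases to $H(r,\infty)=r^{-\sigma}\log r$.

Let $W_t$ be exponential with rate $t$. Write $\bar a=1-a$, $z=e^y$ and $y_-=\max(-y,0)$. The substitution $(t,u,v)=(zT,\xi/z,\zeta/z)$ gives

$$L_\gamma(a,y)=\gamma y_-+\gamma z^{-\gamma}\int_0^z\mathbb E\big[\bar a(t,W_t)H(z-t,W_t)\big]dt.\tag{9}$$

**Continuity and limits.** In (9), $\bar a(t,v)$ is integrated against the kernel

$$\gamma z^{-\gamma}\,\mathbf 1\{t<z,\ u<v\}\,te^{-t(v-u)}h(u)e^{-zu}.$$

By dominated convergence, this kernel depends continuously on $(\gamma,y)$ in $L^1(dt\,du\,dv)$. So the losses are equicontinuous in $(\gamma,y)$ on compact sets, and they are weak-* continuous in $a$.

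The rules form a weak-* compact convex subset of $L^\infty$. Hence, for bounded $I$, the infimum in $\mathrm{val}(\gamma,I)$ is attained, and val is continuous in $\gamma$ and in the endpoints of $I$. It follows that the supremum in $\kappa(\lambda)$ is attained and that $\kappa$ is continuous. It is nondecreasing because admissible intervals can be enlarged.

Let $\bar\kappa=\lim_{\lambda\to\infty}\kappa(\lambda)$, so that $\bar\kappa\le\kappa(\infty)$. For each $\gamma$, the sets $\{a:\sup_{|y|\le j}L_\gamma(a,y)\le\bar\kappa\}$ are nonempty, compact and nested. Their intersection is nonempty, so $\kappa(\infty)=\bar\kappa$. The rule $\mathbf 1\{t\ge1\}$ has loss $\gamma y_+e^{-y}\le\gamma/e$.

**Short windows.** Take $a(t,v)=e^{-stv}$ with $s>0$, and put $\theta=\log(1+s)$. Then

$$p:=\mathbb E_\gamma e^{-s(T\xi+Z)}=\frac1{1+s}\int_0^1(1+st)^{\gamma-1}dt=\frac\theta{s(1+s)}\int_0^1e^{\gamma\theta w}dw.$$

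Since $Y$ is the score for $\gamma$, we have $\mathbb E_\gamma[e^{-sT\zeta}Y]=\partial_\gamma p\ge\theta p/2$. The bounds $\theta/s\ge1-\theta/2$ and $1/(1+s)\ge1-\theta$ give $1-p\le3\theta/2$. Therefore

$$L_\gamma(a,y)\le\gamma\big(y_+-py-p(1-p)/3\big).$$

This is negative for $-(1-p)/3<y<p/3$. As $s$ varies, $p$ takes every value in $(0,1)$. So every admissible interval of length less than $1/3$ has negative value, and $\kappa(\lambda)<0$ for $\lambda<e^{1/3}$.

**Long windows.** We show that no rule has nonpositive loss at both $z=1/2$ and $z=4$. This gives $\kappa(8)>0$.

Let $v_0=e^{\psi(1+\sigma)}$ and

$$\varphi(v)=H(0,v)=\frac{v^\sigma\log(v_0/v)}{\Gamma(1+\sigma)}.$$

Then $H(r,v)=\mathbb E\varphi(\min(v,W_r))$. Thus $H(z-t,W_t)$ is a conditional expectation of $\varphi(W_z)$, and Jensen's inequality applies.

Suppose the loss at $z=1/2$ is nonpositive, and set

$$\omega=\int_0^{1/2}\mathbb E\big[\bar a(t,W_t)\mathbf 1\{W_t>u_0\}\big]dt.$$

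Since $H\ge0$ for $v\le u_0$, equation (9) and the Cauchy–Schwarz inequality give

$$4^{-\gamma}\log^22\le\frac\omega2\,\mathbb E\varphi(W_{1/2})^2.$$

Let $\chi(\sigma)=\log\Gamma(1+2\sigma)-2\log\Gamma(1+\sigma)$. A direct calculation gives

$$\mathbb E\varphi(W_{1/2})^2=4^\sigma e^{\chi(\sigma)}\Big[\big(\log2+\tfrac12\chi'(\sigma)\big)^2+\psi'(1+2\sigma)\Big].$$

By the duplication formula, $\chi''(\sigma)=\psi'(\sigma+\frac12)-\psi'(\sigma+1)>0$. So on $[0,1]$ we have $\chi(\sigma)\le\sigma\log2$ and $0\le\chi'\le1$. The bracket is at most $(\log2+\frac12)^2+\pi^2/6<3.07$. Hence $\omega\ge0.078\cdot2^{-\sigma}$.

Now split the integral in (9) at $z=4$ into three ranges.

- For $t<1/2$, we have $H\ge0$ everywhere and $H\ge4^{-\sigma}\log3.5$ when $v>u_0$. This range contributes at least $0.097\cdot8^{-\sigma}$.
- For $1/2\le t\le3$, we have $H\ge0$.
- The range $3<t<4$ contributes at least $-\mathbb E[\varphi(W_4)_-]$.

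Lack of memory and the inequality $(1+w)^\sigma\log(1+w)\le w+w^2/2$ give

$$\mathbb E[\varphi(W_4)_-]\le\frac{e^{-4v_0}v_0^\sigma}{\Gamma(1+\sigma)}\Big(\frac1{4v_0}+\frac1{(4v_0)^2}\Big)\le0.65\,e^{-2}(4e^{-4})^\sigma\le0.088\cdot8^{-\sigma}.$$

Here we used $\max(0.56,\sigma+\frac12)\le v_0\le2$ and $\Gamma(1+\sigma)\ge e^{\psi(1)\sigma}\ge2^{-\sigma}$. So the loss at $z=4$ is positive.

**Uniqueness of the zero.** Suppose $\kappa(\lambda)=0$, and choose $(\gamma,I)$ with $\mathrm{val}(\gamma,I)=0$. Let $I'$ extend $I$ to the right by any positive finite length. It suffices to show that $\mathrm{val}(\gamma,I')>0$. Assume instead that some rule $a$ has nonpositive loss on $I'$.

A separately continuous bi-affine function on a product of compact convex sets has a saddle point [13]. So there is a probability measure $\mu$ on $I$ with

$$\min_{a'}\int L_\gamma(a',y)\,\mu(dy)=0.$$

The rule $a$ attains this minimum, and its loss vanishes on the support of $\mu$. Let $\log z_1$ be the largest point of that support. The rule $\mathbf 1\{v<u_0\}$ has negative loss at every $y\le0$, so $z_1>1$.

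Since $h(u)$ has the sign of $u_0-u$, the function

$$\tilde H(r,v)=e^{u_0r}H(r,v)=\int_0^vh(u)e^{r(u_0-u)}du$$

is nondecreasing in $r$. So if $t<z_1$ and $H(z_1-t,v)<0$, then $H(z-t,v)<0$ for all $z\in(t,z_1]$. The coefficient of $\bar a(t,v)$ in $\int L_\gamma\,d\mu$ is then negative. By the optimality of $a$,

$$\bar a=1\quad\text{almost everywhere on }\{t<z_1,\ H(z_1-t,v)<0\}.\tag{10}$$

For $z\ge1$, define

$$F(z)=\int_0^ze^{u_0t}\,\mathbb E\big[\bar a(t,W_t)\tilde H(z-t,W_t)\big]dt,\qquad F_0(z)=\int_0^ze^{u_0t}\,\mathbb E\big[\min\{\tilde H(z-t,W_t),0\}\big]dt.$$

By (9), $F(z)$ has the sign of $L_\gamma(a,\log z)$. In particular, $F(z_1)=0$. We claim that, for $z>z_1$,

$$F(z)-F(z_1)\ge F_0(z)-F_0(z_1).\tag{11}$$

To see this, compare the integrands on three sets.

- On the set in (10), the inequality follows from $\bar a=1$.
- Elsewhere in $\{t<z_1\}$, the left integrand is nonnegative and the right one is zero.
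- For $z_1<t<z$, it follows from $\bar a\tilde H\ge\min\{\tilde H,0\}$.

It remains to compute $F_0$. The function $H(r,\cdot)$ takes negative values only when $r<1$, and then exactly beyond a point $v(r)>u_0$. Since $\mathbb P(W_t>u)=e^{-tu}$,

$$F_0(z)=\int_0^1\int_{v(r)}^\infty h(u)\,e^{-(u-u_0)z}\,du\,dr.$$

On this domain $h(u)<0$ and $u>u_0$, so $F_0$ is strictly increasing. By (11), $a$ has positive loss at every $z>z_1$. This contradicts its choice. ∎

## Appendix C. Proof of Lemma 2

Let $\lambda<\infty$ and fix $(\gamma,I)$. Take an optimal rule and mollify it in the coordinates $(\log t,\log v)$ with a smooth, compactly supported kernel. The mollified rules are Lipschitz and converge almost everywhere. By (9) and equicontinuity, their losses converge uniformly on compact sets.

One of them therefore has loss at most $\kappa(\lambda)+\eta$ for all pairs in a neighborhood of $(\gamma,I)$. The set of pairs is compact, so finitely many rules suffice.

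For $\lambda=\infty$, first modify a nearly optimal rule so that it equals $0$ for $t\le2/M$ and $1$ for $t\ge M/2$. This raises the loss at $y$ by at most

$$\min\{1,2e^{-y}/M\}\,\mathbb E_\gamma(y+Y)_++\mathbf 1\{e^y\ge M/2\}\,\mathbb E_\gamma(y+Y)_-,$$

which tends to $0$ uniformly in $y$ as $M\to\infty$.

After a fine mollification, the rule equals $0$ for $t\le1/M$ and $1$ for $t\ge M$. Every such rule has zero loss for $y\le-\log M$. For $y>0$ it satisfies $|L_\gamma(a,y)|\le Me^{-y}(y+\mathbb E_\gamma|Y|)$.

So outside a compact set of $y$, the loss is small uniformly over $\gamma$ and over these rules. Since $\kappa(\infty)>0$, the argument for finite $\lambda$ now applies on that compact set. It also gives the continuity in $\gamma$, uniformly in $y$. ∎
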